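# A Conditioning-Free Fast Rate for One-Pass Contrastive Divergence with Non-Reversible Samplers and Constrained Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning an unnormalized exponential family with $d$ bounded features in one pass over $n$ observations, with one MCMC transition per observation. The sampler is a black box. It may be non-reversible and discontinuous in the parameter, and it has a spectral gap $g$ only on a prescribed convex set. Published rates for contrastive divergence (CD) deteriorate with the smallest eigenvalue of the Fisher information. We introduce a variant, balanced CD, whose Kullback–Leibler risk admits a bound in which no such eigenvalue appears. On a Euclidean ball of fixed radius, the method uses $O(d)$ memory and its risk is $O((d+\log n)/(gn))$, with exponential tails. The term $d/(gn)$ cannot be improved. On the same class of problems, standard averaged CD with any small constant step has worst-case risk at least of order $n^{-2/3}$, even with an exact sampler.

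## 1 INTRODUCTION

Contrastive divergence (Hinton, 2002) fits probability models whose normalizing constant cannot be computed. It starts a short Markov chain at each observation and moves the parameter along the difference between the features at the two ends.

For exponential families, convergence rates were proved by Jiang et al. (2018) and Glaser et al. (2024). Both treat CD as a biased gradient method and absorb the bias by strong convexity. The error bounds and the required number of MCMC steps therefore depend on $\mu$, the smallest eigenvalue of the Fisher information over the parameter set.

This eigenvalue is tiny when two features are strongly correlated or one feature is rare, and it vanishes in redundant parametrizations. Yet the directions that are hard to identify are those that matter least for the fitted distribution. For least squares, Bach and Moulines (2013) turned this remark into a bound that is both *fast* (of order $1/n$) and *robust* (free of $\mu$).

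The existing analyses leave open whether a CD method can have both properties. There are three obstacles:

1. The recursion is nonlinear, so a constant step biases the averaged iterate.
2. The mean update need not be a gradient, or even continuous.
3. Samplers usually mix on only part of the parameter space, and projecting onto that part creates a further bias.

We answer the question positively, up to a term of order $\log n$ added to the dimension.

**Contributions.**

- We define balanced CD, which calls the sampler only inside the prescribed set. At stationarity its parameter has mean exactly $\theta^*$, despite the constraint and whatever the sampler (Proposition 3.1).
- We prove a high-probability bound on its risk that does not involve the Fisher information (Theorem 3.3). It applies to every compact convex parameter set and is explicit for $\ell_2$ and $\ell_1$ balls (Corollary 3.4).
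- We show that the term $d/(gn)$ is necessary (Proposition 3.5), and that standard averaged CD with the usual step sizes is polynomially slower (Proposition 3.6).

| Paper | Use of data | MCMC steps | Error | Rate |
|---|---|---|---|---|
| Jiang et al. (2018) | full batch | grows with $\log(1/\mu)$ | squared parameter error | $n^{-2/3+o(1)}$, model-dependent |
| Glaser et al. (2024), last iterate | one pass | grows with $\log(1/\mu)$ | squared parameter error | $O(\mu^{-2}n^{-1})$ |
| Glaser et al. (2024), averaged | one pass | also grows with $\log n$ | squared parameter error | $4\,\mathrm{tr}(\mathcal I^{-1})/n+o(1/n)$ |
| **Corollary 3.4(ii)** | one pass | at most one | KL | $O((d+\log n)/(gn))$ |

*Table 1: Rates for CD methods in exponential families; $\mathcal I$ is the Fisher information at $\theta^*$. The first three rows concern standard CD and allow unbounded features. Proposition 3.6 shows that measuring averaged CD in KL does not by itself give the last row.*

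**Plan of the paper.** Section 2 discusses earlier work, and Section 3 states the results. Section 4 gives deviation bounds for general Markov chains, which Section 5 applies to balanced CD. Section 6 lists open questions. The remaining proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $y_+=\max(y,0)$ and $\chi(y)=\max(-1,\min(y,1))$. The letters $C,c$ denote positive universal constants that may change from line to line.

## 2 RELATED WORKS

### 2.1 Contrastive divergence

With one random-scan Gibbs update, CD on a fully visible Boltzmann machine is a stochastic pseudo-likelihood method (Hyvärinen, 2006). In general its update is not a gradient (Sutskever and Tieleman, 2010).

Jiang et al. (2018) prove consistency assuming a uniform spectral gap on a compact convex set and regularity of the sampler in the parameter. Glaser et al. (2024), the closest work to ours, reach the parametric rate. They require a gap only for the features and their pairwise products. Our mixing assumption follows from that of the first paper, but not from that of the second.

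### 2.2 Rates without strong convexity

The least-squares bound of Bach and Moulines (2013) relies on the linearity of the recursion. Their extension to logistic regression uses Hessians and involves a kurtosis constant. For nonlinear recursions, a constant step $\alpha$ typically leaves a bias of order $\alpha$ (Dieuleveut et al., 2020).

Kobeissi and Berthier (2026) obtain a fast and robust rate for TD(0), a non-symmetric linear recursion, by estimating matrix powers through a resolvent on a circle. Lemma 4.1 uses a contour estimate of this kind for a Markov operator. The operator inequality behind it is Berger's power inequality (see Pearcy, 1966). Continuous-time versions of the bounds in Section 4 are due to Wu (2000) and Guillin et al. (2009).

### 2.3 Auxiliary variables

In the demon method of statistical physics, an auxiliary variable exchanges energy with a system, and its equilibrium law reveals the couplings (Creutz, 1983; Hasenbusch et al., 1994). Balanced CD combines this principle with dual averaging (Nesterov, 2009). Its invariant law has the form of a conjugate prior, and the identity for its mean is that of Diaconis and Ylvisaker (1979).

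## 3 CONTEXT AND MAIN RESULTS

### 3.1 Mathematical setting

Let $m$ be a probability measure on $\mathcal X$, let $\varphi:\mathcal X\to\mathbb R^d$, and set
$$p_\theta(dx)\propto e^{\theta^\top\varphi(x)}m(dx).$$
Write $\mathcal H=\{\varphi(x)-\varphi(x'):x,x'\in\mathcal X\}$. Translating $\varphi$ does not change the model, so we suppose that it vanishes at some point. Then $\varphi(\mathcal X)\subset\mathcal H$.

We work under three assumptions.

- **CD1.** The observations $X_1,X_2,\dots$ are i.i.d. with law $p^*=p_{\theta^*}$, and $\theta^*$ is interior to a compact convex set $\Theta$.
- **CD2.** For some $B\ge1$, we have $|(\theta-\theta')^\top h|\le B$ for all $\theta,\theta'\in\Theta$ and $h\in\mathcal H$.
- **CD3.** For $\theta\in\Theta$, we can sample from a Markov kernel $K_\theta$, jointly measurable in $(\theta,x)$, that preserves $p_\theta$. For some $g\in(0,1]$, all $\theta\in\Theta$ and all $f\in L^2(p_\theta)$,
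$$\frac12\iint (f(x')-f(x))^2\,p_\theta(dx)K_\theta(x,dx')\ge g\operatorname{Var}_{p_\theta}(f).$$

The risk of a parameter is $\mathcal R(\theta)=\mathrm{KL}(p^*\,\|\,p_\theta)$. Standard online CD is the recursion
$$X'_k\sim K_{\theta_{k-1}}(X_k,\cdot),\qquad \theta_k=\operatorname{Proj}_\Theta\big(\theta_{k-1}+\alpha_k(\varphi(X_k)-\varphi(X'_k))\big).\tag{1}$$
Every method in this paper returns $\bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k$.

### 3.2 Balanced CD

We replace the projection by the gradient of a potential chosen by the user.

- **CD4.** The function $\Phi:\mathbb R^d\to\mathbb R$ is convex and $C^2$, and $\operatorname{int}\Theta\subset\nabla\Phi(\mathbb R^d)\subset\Theta$. For some $L>0$, all $s\in\mathbb R^d$ and all $h\in\mathcal H$, the map $y\mapsto\Phi(s+yh)$ extends holomorphically to $|\operatorname{Im}y|<1/L$, where its second derivative has modulus at most $L$.

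Fix a step $0<\alpha\le1/L$, and define
$$\eta=\alpha L,\qquad \varepsilon=e^{-1/(4\eta)},\qquad W(z)=\Phi(\alpha z)/\alpha,\qquad \vartheta(z)=\nabla W(z)\in\Theta .$$
Balanced CD stores a vector $z_k\in\mathbb R^d$, starting from a random $z_0$ independent of the data. Its parameter is $\theta_k=\vartheta(z_k)$. Iteration $k$ has three steps.

1. Set $t_k=z_{k-1}+\varphi(X_k)$ and $b_k=W(z_{k-1})-W(t_k)+\vartheta(t_k)^\top\varphi(X_k)$.
2. With probability $e^{b_k-\eta/2}$, draw $X'_k\sim K_{\vartheta(t_k)}(X_k,\cdot)$. Otherwise set $X'_k=X_k$.
3. Set $z_k=t_k-\varphi(X'_k)$.

The number $b_k$ is a Bregman divergence of $W$, and CD4 places it in $[0,\eta/2]$. Compared with (1), the observed features are added *before* the sampler is called, and a small fraction of the calls is skipped.

Let $U(z)=W(z)-\theta^{*\top}z$. The range of $\nabla W$ contains a neighborhood of $\theta^*$, so $U$ grows at least linearly at infinity. Hence $\nu(dz)\propto e^{-U(z)}dz$ defines a probability measure.

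**Proposition 3.1.** *Under CD1–CD4, the law $\nu$ is invariant for $(z_k)$, and $\int\vartheta\,d\nu=\theta^*$.*

Assumption CD4 places no restriction on the problem.

**Lemma 3.2.** *(i) Assume CD2. If $\kappa$ is a probability measure whose support has convex hull $\Theta$, then $\Phi(s)=\log\int e^{\theta^\top s}\kappa(d\theta)$ satisfies CD4 with $L=6B^2$.*

*(ii) If $\Theta=\{|\theta|\le r\}$ with $r\ge1$, and $|h|\le1$ on $\mathcal H$, then $\Phi(s)=r\sqrt{r^2+|s|^2}-r^2$ satisfies CD4 with $L=2$.*

### 3.3 Convergence rate of balanced CD

Let $\nu_0$ be the law of $z_0$. We measure the initial error by the Rényi divergence
$$D_0=\log\int(d\nu_0/d\nu)^2\,d\nu.$$
It is determined by $\Phi$, $\alpha$, $\nu_0$ and $\theta^*$. The features, the base measure and the sampler do not enter it.

**Theorem 3.3.** *Assume CD1–CD4, and let $0<\alpha\le1/L$, $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
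$$\mathcal R(\bar\theta_n)\le C\,\frac{d+B^2\big(D_0+\log(e/\delta)\big)}{gn}+CB^2e^{-1/(4\alpha L)} .$$
*The same bound holds for $\mathbb E\,\mathcal R(\bar\theta_n)$ with $\log(e/\delta)$ replaced by $1$.*

The error left by a constant step is thus exponentially small in $1/\alpha$. It appears because $z_k$ may be confined to a translate of a lattice, on which the identity of Proposition 3.1 holds only approximately. A step of order $1/\log n$ makes it negligible.

**Corollary 3.4.** *Assume CD1–CD3, let $n\ge2$, and take $\alpha=1/(4L\log n)$.*

*(i) For any $\Theta$, use Lemma 3.2(i) with $\kappa$ uniform on $\Theta$, and draw $\alpha z_0$ uniformly in the unit ball. For some $\Delta\ge1$ that depends only on $(\Theta,\theta^*)$,*
$$\mathbb E\,\mathcal R(\bar\theta_n)\le C\,\frac{d+B^4\Delta\log n}{gn}.$$

*In the next two cases, let $r\ge1$, let $\theta^*\in(1-\varrho)\Theta$ with $\varrho\in(0,1)$, and take $\nu_0\propto e^{-W}$.*

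*(ii) In the setting of Lemma 3.2(ii),*
$$\mathbb E\,\mathcal R(\bar\theta_n)\le C\,\frac{r^2d\log(e/\varrho)+r^4\log n}{gn}.$$

*(iii) Let $\Theta=\{\|\theta\|_1\le r\}$ and $\|h\|_\infty\le1$ on $\mathcal H$. With $\Phi(s)=\log\big(\frac1d\sum_i\cosh(rs_i)\big)$ and $L=24r^2$,*
$$\mathbb E\,\mathcal R(\bar\theta_n)\le C\,\frac{r^2d\log(e/\varrho)+r^4\log(2d)\log n}{gn}.$$

In (ii) and (iii), an iteration costs $O(d)$ operations besides the sampler and the feature evaluations. For a general set, evaluating $\Phi$ may cost more. The method never needs to know $g$.

The step can also be chosen without knowing $n$. In case (ii) with $r$ and $\varrho$ fixed, $\alpha=1/(8d)$ gives risk $O(d/(gn))$ for every $n\le e^d$.

### 3.4 Lower bounds

For fixed $r$ and $\varrho$, the next result shows that Corollary 3.4(ii) has the right order whenever $4d^2/g\le n\le e^d$.

**Proposition 3.5.** *Let $g\in(0,1]$ and $gn\ge4d^2$. There are a family and a sampler, in the setting of Lemma 3.2(ii) with $r=1$, for which standard and balanced CD satisfy*
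$$\sup_{|\theta^*|\le1/2}\mathbb E\,\mathcal R(\bar\theta_n)\ge c\,\frac d{gn}$$
*for any choice of steps. When $g=1$, this holds for every estimator of $\theta^*$.*

Standard averaged CD falls short already in dimension one. Take $\mathcal X=\{0,1\}$, $m=\mathrm{Bernoulli}(1/10)$, $\varphi(x)=\lambda x$, $\Theta=[-1,1]$ and the exact sampler $K_\theta(x,\cdot)=p_\theta$. Run (1) from $\theta_0=0$. Let $R_n$ be the supremum of $\mathbb E\,\mathcal R(\bar\theta_n)$ over $\lambda\in(0,1]$ and $\theta^*\in\{0,1/2\}$.

**Proposition 3.6.** *(i) For all deterministic steps $\alpha_k\in(0,1]$, we have $R_n\ge c/(1+\sum_{k\le n}\alpha_k)$.*

*(ii) There is a universal $\alpha_0>0$ such that $R_n\ge c\,n^{-2/3}$ for every constant step $\alpha\le\alpha_0$, even if it depends on $n$.*

For the schedules $\alpha_k=k^{-\beta}$ with $\beta\in(1/2,1)$, as used with averaging by Glaser et al. (2024), part (i) gives $R_n\ge c(1-\beta)n^{\beta-1}$. Balanced CD has risk at most $C\log n/n$ on all these instances.

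## 4 RESULTS ON NON-REVERSIBLE CHAINS

In this section, $(z_k)$ is any Markov chain with transition operator $P$ and invariant law $\nu$. We write $\mathbb P_\nu$ for its law when $z_0\sim\nu$, and $\|\cdot\|$ for the norm of $L^2(\nu)$. For real $F$, let
$$\mathcal E(F)=\tfrac12\mathbb E_\nu(F(z_1)-F(z_0))^2=\|F\|^2-\langle F,PF\rangle .$$
A *unit* function is a real $F$ with $\|F\|=1$.

A spectral gap for $P$ would reintroduce the conditioning. We instead compare $\mathcal E$ directly with the function being averaged.

**Lemma 4.1.** *Let $V$ be bounded and $a\ge0$. If $\int VF^2d\nu\le\mathcal E(F)+a$ for every unit $F$, then*
$$\mathbb E_\nu\exp\Big(\sum_{k<n}V(z_k)\Big)\le2e^{na}\int e^Vd\nu .$$

**Proposition 4.2.** *Let $A\ge1$, $a\ge0$ and $y>0$.*

*(i) Let $f$ take values in the unit ball of $\mathbb R^d$, with $|\int fF^2d\nu|^2\le A\mathcal E(F)+a$ for every unit $F$. Then*
$$\mathbb P_\nu\bigg(\Big|\frac1n\sum_{k<n}f(z_k)\Big|^2>\frac{4A(d+y)}n+4a\bigg)\le6e^{-y}.$$

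*(ii) Let $0\le V\le A$, with $\int VF^2d\nu\le A\mathcal E(F)+a$ for every unit $F$. Then*
$$\mathbb P_\nu\bigg(\frac1n\sum_{k<n}V(z_k)>\frac{Ay}n+a\bigg)\le6e^{-y}.$$

## 5 THE CASE OF BALANCED CD

### 5.1 The invariant law

*Proof of Proposition 3.1.* Draw $(z,x)\sim\nu\otimes p^*$, and put $t=z+\varphi(x)$. Let $\mathbb Q$ be the law of this pair restricted to the event that the sampler is called. Then
$$e^{-1/2}\,\nu\otimes p^*\le\mathbb Q\le\nu\otimes p^*.\tag{2}$$
The density of $\mathbb Q$ with respect to $dz\,m(dx)$ is proportional to
$$e^{\theta^{*\top}z-W(z)}\;e^{\theta^{*\top}\varphi(x)}\;e^{W(z)-W(t)+\vartheta(t)^\top\varphi(x)}=e^{-U(t)}e^{\vartheta(t)^\top\varphi(x)} .$$
The change of variables $(z,x)\mapsto(t,x)$ preserves $dz\,m(dx)$. Therefore
$$\text{under }\mathbb Q,\text{ the conditional law of }x\text{ given }t\text{ is }p_{\vartheta(t)}.\tag{3}$$
The sampler keeps $t$ fixed and preserves this conditional law, so it preserves $\mathbb Q$. The remaining mass does not move. Hence $(z_1,X'_1)\sim\nu\otimes p^*$ when $z_0\sim\nu$. Finally, $\int\nabla U\,e^{-U}dz=0$ gives the mean. ∎

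For $F\in L^2(\nu)$, define
$$G(t)=\int F(t-\varphi(x))\,p_{\vartheta(t)}(dx),\qquad \sigma(x)=\|F-G(\cdot+\varphi(x))\| .$$
For each $t$, apply CD3 to $x\mapsto F(t-\varphi(x))$, then integrate over $t$. By (3) and (2),
$$\int(F(z)-G(t))^2\,d\mathbb Q\le\frac{\mathcal E(F)}g,\qquad \int\sigma^2\,dp^*\le\frac{2\mathcal E(F)}g.\tag{4}$$
The rest of the proof uses the sampler only through (4).

### 5.2 One direction at a time

For $h\in\mathcal H$, let
$$u_h(z)=h^\top\nabla U(z)=h^\top(\vartheta(z)-\theta^*),$$
so that $|u_h|\le B$. By (4), a function with small $\mathcal E(F)$ is close to two translates of the same function. The next lemma converts this into control of $u_h$. It requires no lower bound on the curvature of $U$.

**Lemma 5.1.** *Let $h\in\mathcal H$, let $F$ be a unit function, and let $F_1$ and $F_2=F_1(\cdot+h)$ be real functions in $L^2(\nu)$. With $\sigma=\|F-F_1\|+\|F-F_2\|$,*
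$$\int\mathbf 1_{\{|u_h|>1\}}F^2d\nu\le C(\sigma^2+\varepsilon),\qquad\Big|\int\chi(u_h)F^2d\nu\Big|\le C(\sigma+B\varepsilon).$$

### 5.3 From directions to the risk

Let $X,\tilde X\sim p^*$ be independent. Set $H=\varphi(\tilde X)-\varphi(X)$ and $\Gamma=\mathbb E[HH^\top]$. In the definitions below, expectations are over $(X,\tilde X)$ and $\Gamma^{-1/2}$ is a pseudo-inverse:
$$\ell_\theta(x)=(\theta-\theta^*)^\top(\varphi(x)-\mathbb E\varphi(X)),\qquad Y(\theta)=\log\mathbb E\,e^{(\ell_\theta(X)-4)_+},$$
$$f(z)=\Gamma^{-1/2}\,\mathbb E[H\chi(u_H(z))],\qquad V(z)=\mathbb E\big[(|u_H(z)|-1)_+^2\big]+Y(\vartheta(z)).$$
The vector $f$ captures the locally quadratic part of the risk. The function $V$ accounts for large log-likelihood ratios.

**Proposition 5.2.** *We have $|f|\le1$, $0\le V\le2B^2$ and, along every trajectory,*
$$\mathcal R(\bar\theta_n)\le e^4\bigg(\Big|\frac1n\sum_{k<n}f(z_k)\Big|^2+\frac1n\sum_{k<n}V(z_k)\bigg).\tag{5}$$
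*Moreover, every unit $F$ satisfies*
$$\Big|\int fF^2d\nu\Big|^2\le C\Big(\frac{\mathcal E(F)}g+B^2\varepsilon\Big),\qquad\int VF^2d\nu\le CB^2\Big(\frac{\mathcal E(F)}g+\varepsilon\Big).\tag{6}$$

*Proof of Theorem 3.3.* Apply Proposition 4.2 to $f$ with $A=C/g$ and to $V$ with $A=CB^2/g$, taking $a=CB^2\varepsilon$ in both cases. By (5), the event
$$E_y=\Big\{\mathcal R(\bar\theta_n)>C\,\frac{d+B^2y}{gn}+CB^2\varepsilon\Big\}$$
satisfies $\mathbb P_\nu(E_y)\le12e^{-y}$.

The law of the trajectory started from $\nu_0$ has density $(d\nu_0/d\nu)(z_0)$ with respect to $\mathbb P_\nu$. By Cauchy–Schwarz, $\mathbb P(E_y)\le(12e^{D_0-y})^{1/2}$. Choose $y=D_0+\log(12/\delta^2)$. Integrating the tail gives the bound in expectation. ∎

## 6 CONCLUSIONS

One pass and one MCMC transition per observation suffice to learn a bounded exponential family at a near-optimal rate that does not depend on its conditioning. The proof combines an explicit invariant law with one-dimensional inequalities along feature differences. The result concerns a modified algorithm and a well-specified model. Three questions remain:

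1. Can the $\log n$ term be removed with $O(d)$ memory?
2. What is the best dependence on $B$? We do not claim that ours is optimal.
3. Does a comparable bound hold under misspecification, where the invariant law is no longer explicit?

## A Proofs of the results on non-reversible chains

### A.1 Proof of Lemma 4.1

*First step: the numerical range.* Work in complex $L^2(\nu)$, with the inner product linear in its second argument. Positivity of $P$, the hypothesis and $1+x\le e^x$ give
$$|\langle F,PF\rangle|\le\langle|F|,P|F|\rangle\le\int(1+a-V)|F|^2d\nu\le e^a\|e^{-V/2}F\|^2 .$$
Thus $Q=e^{-a}e^{V/2}Pe^{V/2}$ satisfies $|\langle F,QF\rangle|\le\|F\|^2$ for all $F$.

*Second step: the resolvent.* For $|\zeta|<1$, we have $\operatorname{Re}\langle F,(I-\zeta Q)F\rangle\ge(1-|\zeta|)\|F\|^2$. By the Lax–Milgram theorem, $I-\zeta Q$ is invertible.

With $w=e^{V/2}$, the function $R(\zeta)=\langle w,(I-\zeta Q)^{-1}w\rangle$ is therefore holomorphic on the unit disk and has nonnegative real part. Its Taylor coefficients are $\langle w,Q^jw\rangle$. For $j\ge1$ and $0<s<1$,
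$$s^j|\langle w,Q^jw\rangle|=\Big|\frac1\pi\int_{-\pi}^\pi\operatorname{Re}R(se^{i\omega})\,e^{-ij\omega}d\omega\Big|\le2R(0)=2\|w\|^2 .$$
Let $s\to1$. The resulting bound also holds for $j=0$. To conclude, use
$$\mathbb E_\nu\exp\Big(\sum_{k<n}V(z_k)\Big)=e^{(n-1)a}\langle w,Q^{n-1}w\rangle.\qquad∎$$

### A.2 Proof of Proposition 4.2

For (ii), Lemma 4.1 applied to $V/A$ gives $\mathbb E_\nu\exp(\sum_{k<n}V(z_k)/A)\le2e\cdot e^{na/A}$. Markov's inequality concludes.

For (i), let $S=\frac1n\sum_{k<n}f(z_k)$ and $v\in\mathbb R^d$. Every unit $F$ satisfies
$$\int v^\top f\,F^2d\nu\le|v|\sqrt{A\mathcal E(F)+a}\le\mathcal E(F)+\frac aA+\frac{A|v|^2}4 .$$
Also $v^\top f\le|v|\le1+nA|v|^2/4$. Lemma 4.1 then yields
$$\mathbb E_\nu e^{nv^\top S}\le2e\cdot\exp\big(na/A+nA|v|^2/2\big).$$
Integrating over $v\sim\mathcal N(0,I_d/(2nA))$ gives
$$\mathbb E_\nu\exp\big(n|S|^2/(4A)\big)\le2e\cdot2^{d/2}e^{na/A},$$
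and Markov's inequality concludes. ∎

## B Proofs for balanced CD

### B.1 Proof of Lemma 5.1

Assume $h\ne0$, the other case being trivial, and write $u=u_h$. Along any line $y\mapsto z+yh$, the function $U$ is convex and grows at least linearly. It extends holomorphically to $|\operatorname{Im}y|<1/\eta$, with second derivative bounded by $\eta\le1$. Let $J=\lfloor1/(2\eta)\rfloor$, so that $e^{-J/2}\le2\varepsilon$.

*First step: the region of large slope.* Since $u(z+h)\le u(z)+\eta$ and $U$ is convex,
$$u(z+h)>\lambda+\eta\quad\Longrightarrow\quad u(z)>\lambda\ \text{ and }\ e^{-U(z+h)}\le e^{-\lambda}e^{-U(z)}.\tag{7}$$
Let $M(\lambda)=\|F_1\mathbf 1_{\{u>\lambda\}}\|$. Translating the integration variable by $h$ and using (7), we obtain for $\lambda\ge1/2$
$$M(\lambda+\eta)\le e^{-1/4}\|F_2\mathbf 1_{\{u>\lambda\}}\|\le e^{-1/4}(M(\lambda)+\sigma).$$
Iterating $J$ times from $\lambda=1/2$ gives $M(1)\le e^{-J/4}(1+\sigma)+4\sigma$. Hence
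$$\|F\mathbf 1_{\{u>1\}}\|\le6\sigma+\sqrt{2\varepsilon}.$$
Replacing $(h,F_1,F_2)$ by $(-h,F_2,F_1)$ treats $\{u<-1\}$. This proves the first inequality.

*Second step: the mean along a lattice.* Fix $z$, and write $q(y)=e^{-U(z+yh)}$, $q_j=q(j)$ and $u_j=u(z+jh)$. Define the $h$-periodic function
$$\bar\chi(z)=\frac{\sum_{j\in\mathbb Z}\chi(u_j)q_j}{\sum_{j\in\mathbb Z}q_j}.$$
We show that $|\bar\chi|\le CB\varepsilon$.

By (7), $\sum_{u_j>\lambda+\eta}q_j\le e^{-\lambda}\sum_{u_j>\lambda}q_j$. Iterating as above in both directions gives
$$\sum_{|u_j|>1}q_j\le4\varepsilon\sum_jq_j.$$
Replacing $\chi(u_j)$ by $u_j$ therefore changes $\bar\chi$ by at most $4B\varepsilon$.

For $|v|<1/\eta$, Taylor's formula gives $|q(y+iv)|\le q(y)e^{\eta v^2/2}$. Let $\hat q(k)=\int q(y)e^{-2\pi iky}dy$. Since $q$ decays exponentially, we may shift the contour by $\pm i/(2\eta)$. For integers $k\ne0$, this yields
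$$|\hat q(k)|\le\hat q(0)\,e^{-\pi|k|/\eta+1/(8\eta)}\le\hat q(0)\,e^{-3|k|/\eta}.$$
As $|q'|\le Bq$, Poisson summation applies to both $q$ and $q'$. Using $u_jq_j=-q'(j)$,
$$\frac{|\sum_ju_jq_j|}{\sum_jq_j}=\frac{|\sum_k2\pi k\,\hat q(k)|}{\sum_k\hat q(k)}\le\frac{4\pi\sum_{k\ge1}ke^{-3k/\eta}}{1-2\sum_{k\ge1}e^{-3k}}\le C\varepsilon .$$

*Third step: a bounded solution of a discrete Stein equation.* Define
$$\psi(z)=e^{U(z)}\sum_{i\ge1}\big(\chi(u(z+ih))-\bar\chi(z)\big)e^{-U(z+ih)}.$$
It satisfies
$$(\psi e^{-U})(z-h)-(\psi e^{-U})(z)=(\chi(u(z))-\bar\chi(z))\,e^{-U(z)}.\tag{8}$$
We claim that $|\psi|\le7$. On a given lattice, choose the origin $z$ so that $q_0=\max_jq_j$.

For $i\ge1$, convexity gives $u_i\ge0$ and $q_{i+1}\le e^{-u_i}q_i$. Hence $|\chi(u_i)|q_i\le2(q_i-q_{i+1})$. Symmetrically, $|\chi(u_i)|q_i\le2(q_i-q_{i-1})$ for $i\le-1$. Summing,
$$\sum_{i>j}|\chi(u_i)|q_i\le2q_j\quad(j\ge0),\qquad\sum_{i\le j}|\chi(u_i)|q_i\le2q_j\quad(j<0).$$
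In particular, $|\bar\chi|\sum_iq_i\le5q_0$.

By log-concavity, the ratios $\sum_{i>j}q_i/q_j$ for $j\ge0$ and $\sum_{i\le j}q_i/q_j$ for $j<0$ are at most $\sum_iq_i/q_0$. Finally, the definition of $\bar\chi$ gives
$$\psi(z+jh)\,q_j=\sum_{i>j}(\chi(u_i)-\bar\chi)q_i=-\sum_{i\le j}(\chi(u_i)-\bar\chi)q_i .$$
Using the first sum when $j\ge0$ and the second when $j<0$, we get $|\psi|\le2+5$.

*Final step.* The second inequality is trivial if $\sigma>1$. Otherwise, $\int|F_i^2-F^2|\,d\nu\le3\sigma$ for $i=1,2$. By (8) and a translation,
$$\int(\chi(u)-\bar\chi)F_1^2\,d\nu=\int\psi\,(F_2^2-F_1^2)\,d\nu ,$$
and the right side has modulus at most $42\sigma$. Replacing $F_1$ by $F$ on the left costs at most $6\sigma$. Removing $\bar\chi$ then costs at most $CB\varepsilon$. ∎

### B.2 Proof of Proposition 5.2

For any square-integrable $\xi$, Bessel's inequality reads
$$|\Gamma^{-1/2}\mathbb E[H\xi]|^2\le\mathbb E\xi^2,\tag{9}$$
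with equality when $\xi$ is linear in $H$. This gives $|f|\le1$. The bounds on $V$ follow from $|u_h|\le B$ and $|\ell_\theta|\le B$.

*First step: the pathwise bound.* We have $\mathcal R(\theta)=\log\mathbb Ee^{\ell_\theta(X)}$ and $\mathbb E\ell_\theta(X)=0$. For every real $y$,
$$e^y\le1+y+e^4y^2+e^4\big(e^{(y-4)_+}-1\big).$$
For $a,b\ge0$, we also have $\log(1+a+e^4b)\le a+e^4\log(1+b)$. Together these give
$$\mathcal R(\theta)\le e^4\big(\mathbb E\ell_\theta(X)^2+Y(\theta)\big).$$
The function $Y$ is convex by Hölder's inequality, so $Y(\bar\theta_n)\le\frac1n\sum_{k<n}Y(\theta_k)$.

With the trajectory held fixed,
$$\mathbb E\ell_{\bar\theta_n}(X)^2=\frac12\mathbb E\big(H^\top(\bar\theta_n-\theta^*)\big)^2=\frac12\Big|\frac1n\sum_{k<n}\Gamma^{-1/2}\mathbb E[Hu_H(z_k)]\Big|^2 .$$
Split $u_H$ into $\chi(u_H)$ and a remainder of modulus $(|u_H|-1)_+$. By (9) and Jensen's inequality, the last expression is at most
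$$\Big|\frac1n\sum_{k<n}f(z_k)\Big|^2+\frac1n\sum_{k<n}\mathbb E(|u_H(z_k)|-1)_+^2 .$$
This proves (5).

*Second step: averaging over directions.* Fix a unit $F$, with $G$ and $\sigma(\cdot)$ as in (4). For almost every $(X,\tilde X)$, Lemma 5.1 applies with
$$h=H,\qquad F_1=G(\cdot+\varphi(X)),\qquad F_2=G(\cdot+\varphi(\tilde X)),\qquad \sigma=\sigma(X)+\sigma(\tilde X).$$
By (4), $\mathbb E\sigma^2\le8\mathcal E(F)/g$. Using (9),
$$\Big|\int fF^2d\nu\Big|^2\le\mathbb E\Big(\int\chi(u_H)F^2d\nu\Big)^2\le C\Big(\frac{\mathcal E(F)}g+B^2\varepsilon\Big),$$
which is the first half of (6). With $\beta(z)=\mathbb P(|u_H(z)|>1)$, the lemma also gives
$$\int\beta F^2d\nu\le C\Big(\frac{\mathcal E(F)}g+\varepsilon\Big).\tag{10}$$
The first term of $V$ is at most $B^2\beta$, so only $Y$ remains.

*Third step: reducing $Y$ to a probability under the model.* Let $\gamma(\theta)=p_\theta(\ell_\theta>4)$ and $I=\mathbb E[e^{\ell_\theta(X)-4}\mathbf 1_{\{\ell_\theta(X)>4\}}]$. Then
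$$Y(\theta)\le\min(B,I)\le B\min(1,I).$$
Since $dp_\theta/dp^*$ is proportional to $e^{\ell_\theta}$, we have $\gamma(\theta)\ge I/(1+I)\ge\frac12\min(1,I)$. Hence
$$Y\le2B\gamma.\tag{11}$$

*Fourth step: from the model to the data.* Let $t=z+\varphi(x)$. The Hessian of $W$ is positive semi-definite, so CD4 and Cauchy–Schwarz give $|h^\top\nabla^2W\,h'|\le\eta$ for $h,h'\in\mathcal H$. It follows that $|\ell_{\vartheta(t)}-\ell_{\vartheta(z)}|\le1$ on all of $\mathcal X$.

Define $E=\{(t,x):\ell_{\vartheta(t)}(x)>3\}$ and $a(t)=p_{\vartheta(t)}(\ell_{\vartheta(t)}>3)$. The previous bound implies
$$a(t)\ge e^{-2}\gamma(\vartheta(z)),\qquad\mathbf 1_E(t,x)\le\mathbf 1_{\{\ell_{\vartheta(z)}(x)>2\}}.\tag{12}$$
By (3), $\int a(t)G(t)^2d\mathbb Q=\int\mathbf 1_E\,G(t)^2d\mathbb Q$. Passing from $F$ to $G$ and back by means of (4),
$$\int a(t)F(z)^2d\mathbb Q\le4\int\mathbf 1_E\,F(z)^2d\mathbb Q+\frac{6\mathcal E(F)}g.$$
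By the inequalities of Markov and Jensen,
$$p^*(\ell_{\vartheta(z)}>2)\le\mathbb E(\ell_{\vartheta(z)}(\tilde X)-1)_+\le\mathbb E(u_H(z)-1)_+\le B\beta(z).$$
Combining the last two displays with (2) and (12), we get
$$\int\gamma(\vartheta(z))F(z)^2\,\nu(dz)\le CB\int\beta F^2d\nu+\frac{C\mathcal E(F)}g .$$
With (10) and (11), this proves the second half of (6). ∎

### B.3 Proof of Lemma 3.2

(i) The range of $\nabla\Phi$ is $\operatorname{int}\Theta$, by the mean-value parametrization of a regular minimal exponential family (Brown, 1986, Theorem 3.6).

Up to an affine function of $y$, the map $y\mapsto\Phi(s+yh)$ equals $\log N(y)$ with $N(y)=\mathbb Ee^{y\xi}$. Here $\xi=(\theta-\theta')^\top h$, where $\theta'\in\Theta$ is fixed and $\theta$ follows the law proportional to $e^{\theta^\top s}\kappa(d\theta)$. In particular $|\xi|\le B$.

For $|\operatorname{Im}y|\le1/B$,
$$\operatorname{Re}N(y)\ge\cos(1)\,N(\operatorname{Re}y)\ge\tfrac12N(\operatorname{Re}y).$$
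So $\log N$ is holomorphic in this strip, and $|(\log N)''|\le|N''/N|+|N'/N|^2\le6B^2$.

(ii) The gradient $rs/\sqrt{r^2+|s|^2}$ has the open ball as its range. Along a line parametrized at unit speed from its point closest to the origin, $\Phi$ equals $r\sqrt{a^2+y^2}-r^2$ for some $a\ge r\ge1$.

For $|\operatorname{Im}y|<1/2$, we have $\operatorname{Re}(a^2+y^2)\ge3a^2/4$. The function is therefore holomorphic there, and its second derivative $ra^2(a^2+y^2)^{-3/2}$ has modulus at most $(4/3)^{3/2}<2$. Rescaling to a speed $|h|\le1$ preserves both properties. ∎

### B.4 Proof of Corollary 3.4

The chosen step gives $\eta\le1$ and $\varepsilon=1/n$, so it suffices to bound $D_0$.

(i) Let $\bar U(s)$ be $\Phi(s)-\theta^{*\top}s$ minus its minimum, and let $v_d$ be the volume of the unit ball. In the variable $s=\alpha z$, and since $\alpha\le1$,
$$D_0\le\log\sup\frac{d\nu_0}{d\nu}\le\frac1\alpha\sup_{|s|\le1}\bar U(s)+\log\Big(\frac1{v_d}\int e^{-\bar U}ds\Big)\le\frac\Delta\alpha ,$$
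where $\Delta\ge1$ depends only on $(\Theta,\theta^*)$. Now use $1/\alpha=24B^2\log n$.

(ii) and (iii). Here $B=2r$. The potential in (iii) is that of Lemma 3.2(i), with $\kappa$ uniform on the $2d$ vertices of $\Theta$.

In both cases $\Phi(0)=0$ and $\theta^\top s\le\Phi(s)+M$ for all $\theta\in\Theta$ and all $s$. We may take $M=r^2$ in (ii) and $M=\log(2d)$ in (iii).

Let $Z(\theta)=\int e^{\theta^\top z-W(z)}dz$. A direct computation gives
$$e^{D_0}=Z(\theta^*)Z(-\theta^*)/Z(0)^2.$$
Since $\pm\theta^*\in(1-\varrho)\Theta$ and $W$ is convex with $W(0)=0$,
$$\pm\theta^{*\top}z-W(z)\le M/\alpha-\varrho W(z)\le M/\alpha-W(\varrho z).$$
Thus $Z(\pm\theta^*)\le e^{M/\alpha}\varrho^{-d}Z(0)$, and $D_0\le2M/\alpha+2d\log(1/\varrho)$. Insert this in Theorem 3.3. ∎

## C Proofs of the lower bounds

### C.1 Proof of Proposition 3.5

We use Assouad's argument. Let $m$ be uniform on $\mathcal X=\{1,\dots,d\}\times\{-1,1\}$. Up to a translation, let $\varphi(i,s)=se_i/2$, where $(e_i)$ is the canonical basis. Take
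$$K_\theta(x,\cdot)=(1-g)\delta_x+gp_\theta,$$
which satisfies CD3.

Realize this sampler by tossing an independent coin of bias $g$ at each iteration. When the coin fails, neither algorithm changes its state. Each output is therefore a randomized function of the coins and of the observations whose coin succeeded. When $g=1$, every estimator has this form.

Draw $\theta^*$ uniformly from $\{-\omega,\omega\}^d$, with $\omega^2=d/(gn)$. Then $|\theta^*|\le1/2$. Under $p^*$, the index $i$ is uniform and the sign has conditional law proportional to $e^{s\theta_i^*/2}$.

For two values of $\theta^*$ that differ in one coordinate, the laws of the retained data have KL divergence at most
$$\frac{gn}d\,\omega\tanh(\omega/2)\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For each $i$, the event $\bar\theta_{n,i}\,\theta_i^*\le0$ thus has probability at least $1/4$.

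On this event, the KL divergence between the true and estimated laws of the sign given $i$ is at least $\frac12\tanh^2(\omega/2)\ge c\omega^2$. By the chain rule, $\mathcal R(\bar\theta_n)$ dominates the average over $i$ of these conditional divergences. Its expectation is therefore at least $c\omega^2/4$. ∎

### C.2 Proof of Proposition 3.6

Let $\varsigma(y)=e^y/(9+e^y)$, so that $p_\theta(\{1\})=\varsigma(\lambda\theta)$. On $[-1,1]$, we have $c\le\varsigma'\le1/4$ and $\varsigma''\ge c$. In particular,
$$\mathcal R(\theta)\ge c\lambda^2(\theta-\theta^*)^2\quad\text{on }\Theta.$$

(i) Take $\theta^*=1/2$ and $\lambda^2=1/\big(32(1+\sum_{k\le n}\alpha_k)\big)$. The conditional mean of $X_k-X'_k$ has modulus at most $\lambda/2$, and the projection does not increase $|\theta|$. Hence
$$\mathbb E\theta_k^2\le\mathbb E\theta_{k-1}^2+2\alpha_k\lambda^2.$$
It follows that $\mathbb E\theta_k^2\le1/16$ for $k\le n$. Thus $\mathbb E\bar\theta_n\le1/4$ and $\mathbb E\,\mathcal R(\bar\theta_n)\ge c\lambda^2$.

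(ii) If $\alpha\le n^{-1/3}$, apply (i). Otherwise $n\alpha^3>1$, and we take $\lambda=1$ and $\theta^*=0$. We may assume $\alpha_0\le1/2$. The function $w(\theta)=\varsigma(\theta)-\varsigma(0)$ satisfies, on $\Theta$,
$$c\theta^2\le\theta w(\theta)\le\theta^2/4,\qquad w(\theta)\ge w'(0)\theta+c\theta^2 .\tag{13}$$

*First step: the projection is rarely active.* Expanding the update gives
$$\mathbb E\theta_k^2\le(1-c\alpha)\mathbb E\theta_{k-1}^2+\alpha^2,\qquad\mathbb E\theta_k^4\le(1-c\alpha)\mathbb E\theta_{k-1}^4+8\alpha^2\mathbb E\theta_{k-1}^2+3\alpha^4 .$$
So $\mathbb E\theta_k^2\le C\alpha$ and $\mathbb E\theta_k^4\le C\alpha^2$.

The projection can act only if $|\theta_{k-1}|>1/2$, which has probability at most $C\alpha^2$. When it acts, it changes $\theta_k$ and $\theta_k^2$ by at most $3\alpha$.

*Second step: the bias.* Since $\mathbb P(X_k\ne X'_k)\ge1/10$,
$$\big|\mathbb E\theta_k-\mathbb E\theta_{k-1}+\alpha\mathbb Ew(\theta_{k-1})\big|\le C\alpha^3,\qquad\mathbb E\theta_k^2\ge\Big(1-\frac\alpha2\Big)\mathbb E\theta_{k-1}^2+\frac{\alpha^2}{10}-C\alpha^3 .$$
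Sum over $k\le n$, and use $|\theta_n|\le1$ and $1/(\alpha n)\le\alpha^2$:
$$\Big|\frac1n\sum_{k<n}\mathbb Ew(\theta_k)\Big|\le C\alpha^2,\qquad\frac1n\sum_{k<n}\mathbb E\theta_k^2\ge\frac\alpha5-C\alpha^2 .$$
By (13), $w'(0)\,\mathbb E\bar\theta_n\le-c\alpha+C\alpha^2$. If $\alpha_0$ is small enough, then $|\mathbb E\bar\theta_n|\ge c\alpha$. We conclude that $\mathbb E\,\mathcal R(\bar\theta_n)\ge c\alpha^2\ge c\,n^{-2/3}$. ∎
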